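\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Valuation inequality}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\para}[1]{\vspace{4pt}\noindent\textbf{#1}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Rs}{\mathbb{R}^{*}}
\newcommand{\Fin}{\mathcal{O}}
\newcommand{\DP}{\mathsf{Dot}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\LR}{\mathrm{LeakyReLU}}
\newcommand{\softplus}{\mathrm{softplus}}
\newcommand{\lookup}{\textnormal{\textsc{SoftLookup}}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vk}{\bm{k}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vo}{\bm{o}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vbeta}{\bm{\beta}}
\DeclareMathOperator*{\mean}{mean}
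\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\cl}{cl}

\title{Is Additive Attention Stronger than Dot-Product Attention?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention scores are usually computed either by a small feed-forward network, as in Bahdanau attention and GATv2, or by a dot product, as in the Transformer. Brody, Alon and Yahav concluded that the dot product is strictly weaker than GATv2, and that the activation inside GATv2 is immaterial. Their comparison concerns one head, whose width may grow with the graph.
We compare whole networks of bounded attention size on graphs of all sizes, allowing many layers and heads, unrestricted real weights, and arbitrary continuous maps at the nodes. We prove that \emph{the activation decides which mechanism is stronger}.
With LeakyReLU the order is reversed: dot-product networks simulate every GATv2 network, but no GATv2 architecture simulates one dot-product head of dimension one.
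With tanh, sigmoid, GELU, SiLU or softplus, additive attention is strictly stronger: no dot-product architecture simulates one additive head with one hidden unit. More generally, dot-product networks of bounded size can imitate an analytic score at all temperatures only if that score is already a dot product.
In both separations, the worst-case error of the weaker architecture tends to that of the constant prediction.
\end{abstract}

\section{Introduction}

Attention has had two standard scoring functions almost from its beginning. \emph{Additive} attention \citep{bahdanau} passes the query and the key through a hidden layer. \emph{Dot-product} attention \citep{luong,vaswani} multiplies them. Transformers use the second, while Graph Attention Networks \citep[GAT;][]{velickovic} and their successor GATv2 \citep{brody} descend from the first.

\citet{brody} approached the choice between scoring functions as a question of expressive power. They showed that a GAT head ranks the keys in the same order for all queries, and that a sufficiently wide GATv2 head can select any key for any query. They also observed that a dot-product head with linear projections, which they call DPGAT, cannot select the middle one of three collinear keys. From this they concluded that DPGAT is strictly weaker than GATv2. Since their positive result uses only universal approximation, it treats all common activations alike.

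This leaves open the comparison between \emph{networks}. A network has several heads and layers, and its MLPs can move collinear keys into general position. On the other hand, its heads have a fixed width, so universal approximation of the score is not available. Is there something that one mechanism computes and that no fixed number of layers and heads of the other can compute?

We show that there is, and that its direction depends on the activation $\sigma$ in the additive score (Table~\ref{tab:main}). Writing $\Add[\sigma]$ and $\DP$ for the two mechanisms and $\prec$ for ``strictly weaker than'', we obtain in particular
\begin{equation}\label{eq:chain}
\underbrace{\Add[\LR]}_{\text{GATv2}}\ \prec\ \underbrace{\DP}_{\text{DPGAT}}\ \prec\ \underbrace{\Add[\tanh]}_{\text{Bahdanau}}\ \prec\ \Add[\softplus].
\end{equation}
Thus GATv2 is strictly \emph{weaker} than dot-product attention, and rounding off the corner of a ReLU moves additive attention from the bottom of this chain to the top.

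\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Pieces of $\sigma$ & Examples & $\Add[\sigma]$ compared with $\DP$\\
\midrule
all affine & ReLU, LeakyReLU, hard tanh & strictly weaker\\
all exponential polynomials, & ELU, squared ReLU, sine & at least as strong; equivalent\\
\quad not all affine & & \quad if heads report their normalizers\\
any other case & tanh, sigmoid, GELU, SiLU, softplus & strictly stronger\\
\bottomrule
\end{tabular}
\caption{The classification of piecewise analytic activations (Theorem~\ref{thm:main}).}
\label{tab:main}
\end{table}

Our main contribution is this classification (Theorem~\ref{thm:main}). To prove it, we first show that a deep network with any advantage over the constant prediction must reproduce the target's attention weights, up to a bounded factor, as a linear combination of its own (Lemma~\ref{lem:linear}). We deduce that imitating a dot product with scores up to $\lambda$ costs GATv2 size $\log\lambda$, up to a $\log\log\lambda$ factor (Theorem~\ref{thm:relu}). We then build GATv2 from dot products, at a size that depends on neither the weights nor the accuracy (Theorem~\ref{thm:build}). Finally, we determine exactly which analytic scores dot-product networks can imitate (Theorem~\ref{thm:dot}). The last step must control arbitrarily fine cancellations between heads, which we do with a theorem from valuation theory.

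\section{Preliminaries}

Graphs are finite, and every node $i$ has a nonempty set $\mathcal{N}_i$ of in-neighbors, which may contain $i$. Our constructions work on all such graphs. Our lower bounds use only undirected trees, with or without self-loops. We write $[N]=\{1,\dots,N\}$.

\subsection{Attention Networks}

A \emph{head} consists of continuous maps $Q,K:\R^d\to\R^p$ and $V:\R^d\to\R^m$, with $p,m\ge1$, and a continuous scoring function $e:\R^p\times\R^p\to\R$. Given node states $\vh_i\in\R^d$, it computes
\begin{equation}\label{eq:head}
e_{ij}=e\big(Q(\vh_i),K(\vh_j)\big),\qquad
Z_i=\mean_{j\in\mathcal{N}_i}\,\exp(e_{ij}),\qquad
\vo_i=\frac1{Z_i}\mean_{j\in\mathcal{N}_i}\,\exp(e_{ij})V(\vh_j).
\end{equation}
A \emph{layer} applies several heads and sets $\vh_i'=U(\vh_i,\vo_i^1,\vo_i^2,\dots)$, where $U$ is continuous. A \emph{network} is a sequence of layers. Its \emph{size} $s\ge2$ is the sum of $p+m$ over all heads in all layers, so it has $H\le s/2$ heads in total.

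The size does not count the state dimension or the cost of $Q,K,V,U$. Hence our lower bounds allow MLPs of any size, residual connections and layer normalization. In our constructions these maps are used on compact sets, where MLPs can approximate them.

In a network \emph{with normalizers}, $U$ also receives the number $Z_i$ of each head. Unless we say otherwise, every result holds both for standard networks and for networks with normalizers.

\subsection{Additive and Dot-Product Attention}

A \emph{mechanism} is a family of scoring functions. We study the following, for all $p\ge1$ and $a_r\in\R$:
\begin{align}
&\DP: & e(\vu,\vk)&=\textstyle\sum_{r=1}^p u_rk_r,\\
&\Add[\sigma]: & e(\vu,\vk)&=\textstyle\sum_{r=1}^p a_r\,\sigma(u_r+k_r).
\end{align}
With affine $Q,K,V$, the mechanism $\DP$ gives DPGAT and $\Add[\LR]$ gives GATv2.

An \emph{activation} is a continuous function $\sigma:\R\to\R$ for which finitely many points cut $\R$ into open intervals on which $\sigma$ is real-analytic. Its restrictions to these intervals are its \emph{pieces}. An \emph{exponential polynomial} is a real solution of a nontrivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a linear combination of functions $z^l\exp(\alpha z)\cos(\omega z+\phi)$.

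\section{The Expressive Power of Additive and Dot-Product Attention}

Section~\ref{sec:def} defines the comparison and states the classification. Section~\ref{sec:lookup} introduces the problem behind all of our lower bounds. Sections~\ref{sec:relu}--\ref{sec:dot} prove the limitation of GATv2, the simulations, and the limitation of the dot product.

\subsection{The Importance of a Fixed Size}\label{sec:def}

As in \citet{brody}, an architecture is a family of functions indexed by its weights. We ask whether one architecture can approximate every member of another.

\begin{definition}[Simulation]\label{def:sim}
A mechanism $\mathsf B$ \emph{simulates} a mechanism $\mathsf A$, written $\mathsf A\preceq\mathsf B$, if for every $s$ there is an $s'$ with the following property. For every $\mathsf A$-network of size at most $s$, every compact set of input features and every $\varepsilon>0$, some $\mathsf B$-network of size at most $s'$ agrees with it up to $\varepsilon$ at every node of every graph with features in that set. We write $\mathsf A\prec\mathsf B$ if $\mathsf A\preceq\mathsf B$ and $\mathsf B\not\preceq\mathsf A$.
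\end{definition}

The bound $s'$ depends on neither the weights nor the graph. If either requirement is dropped, plain mean aggregation matches every mechanism. For fixed weights and accuracy, the Stone--Weierstrass theorem approximates $\exp e(\vu,\vk)$ by a finite sum of products $f(\vu)g(\vk)$. For bounded degree, the distribution of keys and values in a neighborhood is a continuous function of boundedly many of its moments.

\begin{theorem}\label{thm:main}
Let $\sigma$ be an activation.
\begin{enumerate}
\item[(a)] If every piece of $\sigma$ is affine, then $\Add[\sigma]\prec\DP$.
\item[(b)] If every piece is an exponential polynomial and some piece is not affine, then $\DP\preceq\Add[\sigma]$. For networks with normalizers, also $\Add[\sigma]\preceq\DP$.
\item[(c)] If some piece is not an exponential polynomial, then $\DP\prec\Add[\sigma]$.
\end{enumerate}
\end{theorem}

\subsection{A Test Problem: \lookup}\label{sec:lookup}

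We use a weighted version of the \textsc{DictionaryLookup} problem of \citet{brody}. Each node carries an attribute $t_i\in[0,1]$ and a value $b_i\in[-1,1]$.

\begin{definition}[\lookup]
For a continuous $S:[0,1]^2\to\R$, the problem $\lookup(S)$ asks node $i$ to output
\[
\frac{\sum_{j\in\mathcal N_i}\exp\big(S(t_i,t_j)\big)\,b_j}{\sum_{j\in\mathcal N_i}\exp\big(S(t_i,t_j)\big)}.
\]
A network has \emph{advantage} $\gamma\in(0,1]$ if its error is at most $1-\gamma$ at every node of every graph.
\end{definition}

The constant output $0$ has error at most $1$. The next lemma says that a network that does any better contains a \emph{linear} solution, whatever its depth, its mechanism and its node-wise maps.

\begin{lemma}\label{lem:linear}
Suppose that a network with heads $h\in[H]$, of dimensions $p_h,m_h$ and with scoring functions $e_h$, has advantage $\gamma$ on $\lookup(S)$. Fix $x_1,\dots,x_N\in[0,1]$. There are vectors $\vk_h(j,b)\in\R^{p_h}$ and $\vv_h(j,b)\in\R^{m_h}$, for $j\in[N]$ and $b\in\{\pm1\}$, such that the following holds. For every $q\in[0,1]$ there are $b\in\{\pm1\}$, $\vu_h\in\R^{p_h}$, $\vbeta_h\in\R^{m_h+1}$ and $\beta_0\in\R$ for which the numbers
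\begin{equation}\label{eq:G}
G_j=\beta_0+\sum_{h=1}^H\big\langle\vbeta_h,(1,\vv_h(j,b))\big\rangle\,\exp e_h\big(\vu_h,\vk_h(j,b)\big)
\end{equation}
satisfy
\begin{equation}\label{eq:sandwich}
\gamma\exp S(q,x_j)\ \le\ G_j\ \le\ 2N\exp S(q,x_j)\qquad\text{for all }j\in[N].
\end{equation}
\end{lemma}

\begin{proof}
A \emph{type} is a pair $\tau=(j,b)\in[N]\times\{\pm1\}$, and its feature is $(x_j,b)$. Fix $q$ and put $K_j=\exp S(q,x_j)$. For a probability vector $\mu$ on the types and large $n$, build an undirected tree as follows. The root has feature $(q,0)$ and $n$ children. Every type occurs among the children, and the fraction of type $\tau$ tends to $\mu_\tau$ as $n\to\infty$. Each child has $n$ leaves of its own type.

The root is a vanishing fraction of the neighborhood of each child. By continuity and induction over the layers, all states converge as $n\to\infty$, and the children and leaves of type $\tau$ converge to the state of an isolated node of type $\tau$ with a self-loop. This state depends on neither $q$ nor $\mu$. Let $\vk_h(\tau)$ and $\vv_h(\tau)$ be the key and value that head $h$ computes from it. In the limit, head $h$ has a query vector $\vu_h$ at the root, and its results there are
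\[
Z_h=\sum_\tau\mu_\tau E_h(\tau),\qquad \vo_h=\frac1{Z_h}\sum_\tau\mu_\tau E_h(\tau)\vv_h(\tau),\qquad\text{where }E_h(\tau)=\exp e_h(\vu_h,\vk_h(\tau)).
\]
The vector $\vu_h$ is determined by $q$ and the results of earlier layers. The root's output $y(\mu)$ is determined by $q$ and the results of all layers. Passing to the limit in the error bound gives
\[
|y(\mu)-T(\mu)|\le1-\gamma,\qquad\text{where }T(\mu)=\frac{\sum_{j,b}\mu_{j,b}K_j\,b}{\sum_{j,b}\mu_{j,b}K_j}.
\]

Let $\mu^\circ_{j,b}$ be proportional to $1/K_j$. From now on, $\vu_h,E_h,Z_h,\vo_h$ denote their values at $\mu^\circ$. Let $W\subseteq\R^{2N}$ be spanned by the functions $\tau\mapsto E_h(\tau)-Z_h$ and the coordinates of $\tau\mapsto E_h(\tau)(\vv_h(\tau)-\vo_h)$, for $h\in[H]$. Then $\mu^\circ\perp W$. If $\mu\perp W$ is any other probability vector, induction over the layers shows that each head has the same query vector and the same results at $\mu$ as at $\mu^\circ$. Hence $y(\mu)=y(\mu^\circ)$.

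Suppose that $y(\mu^\circ)\ge0$; otherwise exchange the roles of $b=1$ and $b=-1$. Then $T(\mu)\ge-1+\gamma$ for every probability vector $\mu\perp W$. That is,
\[
\sum_{j,b}\mu_{j,b}K_j(b+1-\gamma)\ge0\qquad\text{whenever }\mu\ge0\text{ and }\mu\perp W.
\]
By Farkas' lemma there is a $g\in W$ with $g(j,b)+K_j(b+1-\gamma)\ge0$ for all $j,b$. The ratios $g(j,b)/K_j$ are therefore at least $\gamma$ for $b=-1$ and at least $-2$ for $b=1$. They sum to zero, because $\mu^\circ\perp g$. So $\gamma\le g(j,-1)/K_j\le2N$ for all $j$, and $G_j=g(j,-1)$ has the form \eqref{eq:G}.
\end{proof}

Only $s+H+1\le2s$ real parameters in \eqref{eq:G} depend on the query. We will apply the lemma to scores $\lambda S$ with large $\lambda$, for which the factors $\gamma$ and $2N$ are negligible.

\para{Generalization to global attention}
Some graph Transformers supplement the local heads with heads that attend to all nodes \citep{rampasek}. Without positional encodings, such heads do not affect Lemma~\ref{lem:linear} or our lower bounds. To see this, add to the tree $n^3$ disjoint edges whose endpoints have feature $(0,0)$. In the limit a global head sees only these nodes, so it acts as a node-wise map.

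\subsection{The Limited Expressivity of GATv2}\label{sec:relu}

One DPGAT head with $p=m=1$ solves $\lookup(\lambda qx)$ exactly, for every $\lambda$.

\begin{theorem}\label{thm:relu}
Let $\sigma$ be piecewise affine and let $\gamma>0$. Every $\Add[\sigma]$-network with advantage $\gamma$ on $\lookup(\lambda qx)$ has size $\Omega(\log\lambda/\log\log\lambda)$ as $\lambda\to\infty$, where the constant depends only on $\gamma$ and the number of pieces. Conversely, one $\Add[\LR]$ head of size $O(\log(\lambda/\varepsilon))$ achieves error $\varepsilon$.
\end{theorem}

\begin{proof}
The construction is in Appendix~\ref{app:upper}. For the lower bound, let $\sigma$ have $\ell$ pieces with slopes $\alpha_1,\dots,\alpha_\ell$, and assign each breakpoint to the piece on its right. Let the network have size $s$, and let $N$ be the least positive integer with
\[
2^N>(N+1)^{(\ell+1)s}.
\]
Then $N=O(s\log s)$. Apply Lemma~\ref{lem:linear} with $x_j=2^{j-N}$. The subset sums $x_I=\sum_{j\in I}x_j$ are distinct multiples of $2^{1-N}$.

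The \emph{pattern} of a query $q$ consists of its sign $b$ and, for all $h,r,j$, the piece containing $u_{h,r}+k_{h,r}(j,b)$. For fixed $b,h,r$, these pieces change at no more than $(\ell-1)N$ values of $u_{h,r}$. So there are at most $2(\ell N)^s$ patterns.

Fix a pattern. If $u+k$ lies in piece $l$, then $\exp(a\sigma(u+k))$ is $\exp(a\alpha_lu)$ times a factor independent of $u$. Thus, for all queries with this pattern, $G_j$ is the value of one fixed multilinear polynomial $P_j$. Its variables are the numbers $\exp(a_{h,r}\alpha_lu_{h,r})$, the coordinates of the $\vbeta_h$, and $\beta_0$; there are at most $(\ell+1)s$ of them. The $2^N$ products $\prod_{j\in I}P_j$ have degree at most $N$ in each variable. By the choice of $N$ they are linearly dependent. Hence there are constants $c_I$, not all zero, such that
\[
\sum_{I\subseteq[N]}c_I\prod_{j\in I}G_j=0\qquad\text{for every query with this pattern.}
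\]
All $G_j$ are positive, so this sum has at least two nonzero terms. In absolute value, the largest is at most $2^N$ times the second largest. Taking logarithms and using \eqref{eq:sandwich}, we find $I\ne J$ with $c_I,c_J\ne0$ and
\[
\Big|\log|c_I/c_J|+\lambda q\,(x_I-x_J)\Big|\le N\log(4N/\gamma).
\]
For given $I,J$, this confines $q$ to an interval of length at most $2^NN\log(4N/\gamma)/\lambda$. The intervals for all patterns and all pairs $I,J$ cover $[0,1]$. Therefore
\[
\lambda\le2(\ell N)^s\,8^N\,N\log(4N/\gamma),
\]
which gives $\log\lambda=O(s\log s)$.
\end{proof}

The proof uses only $N$ key attributes, and shows that for large $\lambda$ they already require size $\Omega(N/\log N)$. A mean-aggregation head of size $2N+1$ can give the query the entire histogram of types. On this problem, then, GATv2 saves at most a logarithmic factor over using no attention.

By rescaling, the theorem also applies to a single fixed target with unbounded features. If attributes range over $[0,\infty)$, no GATv2 network of any size has positive advantage on the head with score $t_it_j$.

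\subsection{Building One Mechanism from the Other}\label{sec:build}

\begin{theorem}\label{thm:build}
Let $\sigma$ be an activation. The following simulations preserve the number of layers.
\begin{enumerate}
\item[(i)] If some piece of $\sigma$ is not affine, then $\DP\preceq\Add[\sigma]$, with $s'=4s$.
\item[(ii)] If every piece is affine, then $\Add[\sigma]\preceq\DP$, with $s'=2^{O(s)}$.
\item[(iii)] If every piece is an exponential polynomial, then $\Add[\sigma]\preceq\DP$ for networks with normalizers, with $s'=2^{O(s)}$.
\end{enumerate}
The implied constants depend only on $\sigma$.
\end{theorem}

Appendix~\ref{app:build} contains the proof. Part (i) is the known fact that four smooth neurons can multiply \citep{lin}. The idea of (ii) and (iii) is that $-\exp(Lu)\exp(Lk)$ is a dot product of dimension one which, for large $L$, masks the keys with $u+k>0$. Such masks let different heads handle different pieces of the score. The difficulty is that softmax normalizes each head separately, and so hides their relative weights. In (ii) we recover these weights with an estimate that is never too large, and is accurate whenever the head matters.

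\subsection{The Limited Expressivity of Dot-Product Attention}\label{sec:dot}

The \emph{rank} of $S$ is the dimension of the span of the functions $S(\cdot,x)$, $x\in[0,1]$. If $S$ has finite rank $r\ge1$, it is a dot product of $r$ continuous features, and one head of size $r+1$ solves $\lookup(\lambda S)$ for all $\lambda$. We show that depth, heads and MLPs add no analytic score to this list.

\begin{theorem}\label{thm:dot}
Let $S$ be real-analytic on a neighborhood of $[0,1]^2$, and let $\gamma>0$. Suppose that for arbitrarily large $\lambda$, some $\DP$-network of size at most $s$ has advantage $\gamma$ on $\lookup(\lambda S)$. Then $\rank S<(s+2)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:dot}. If the terms of \eqref{eq:G} did not cancel, $\log G_j$ would be close to the logarithm of the largest term. But the terms may cancel to any order, and the remainder need not resemble any of them. We show that each cancellation creates at most $2s$ new independent orders of magnitude, shared by all $N$ keys. Consequently $\log G_j$ is, up to a bounded error, the score of one head plus a \emph{rational} combination of $O(s^2)$ numbers and an offset from a countable set. Uncountably many queries must share the same rational coefficients and offsets, and on these queries $S$ has low rank.

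The same argument separates two smooth activations.

\begin{theorem}\label{thm:softplus}
$\Add[\tanh]\prec\Add[\softplus]$, where $\softplus(z)=\log(1+\exp z)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorems~\ref{thm:relu} and~\ref{thm:build}(ii), and part (b) from Theorem~\ref{thm:build}(i) and (iii).

For (c), Theorem~\ref{thm:build}(i) gives $\DP\preceq\Add[\sigma]$. Choose an interval $[\alpha,\alpha+2\delta]$, $\delta>0$, inside a piece that is not an exponential polynomial, and put $S(q,x)=\sigma(\alpha+\delta q+\delta x)$. For every $\lambda$, one $\Add[\sigma]$ head with $p=m=1$ solves $\lookup(\lambda S)$. If $\Add[\sigma]\preceq\DP$, then $S$ has finite rank by Theorem~\ref{thm:dot}. The span of the $S(\cdot,x)$ is then closed under uniform limits, so it contains all their derivatives with respect to $x$. Hence $\sigma,\sigma',\sigma'',\dots$ are linearly dependent on an interval, and by analyticity on the whole piece. This makes the piece an exponential polynomial, a contradiction.
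\end{proof}

Exponential polynomials extend to entire functions bounded by $C\exp(C|z|)$. The functions tanh, sigmoid, SiLU and softplus have no entire extension, and the second derivative of GELU is a multiple of $(2-z^2)\exp(-z^2/2)$, which grows too fast on the imaginary axis. So all five fall under (c), and \eqref{eq:chain} follows.

\section{Discussion}

\para{Choosing a mechanism}
The theorems of \citet{brody} on selecting one key for each query remain valid. Our results show that this criterion does not determine the relative power of networks, which also depends on how heads \emph{weigh} many keys against each other. To make GATv2 at least as strong as dot-product attention, it suffices to replace LeakyReLU by any activation with a curved piece. The construction in Theorem~\ref{thm:build}(i) keeps $Q$ and $K$ affine, so it applies to the usual layer, with a bias and separate query and key weights.

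\para{Scope}
These are worst-case results about representation, and they make no prediction about training. The trees in Lemma~\ref{lem:linear} are large, and some key types are far rarer than others. The gaps in size are unbounded but grow slowly with $\lambda$. Theorem~\ref{thm:relu} determines the rate for GATv2 almost exactly, whereas Theorem~\ref{thm:dot} gives no rate. The lower bounds do not cover networks that see node degrees or use sum aggregation, or deep self-attention restricted to complete graphs.

\para{Open questions}
We do not know whether Theorem~\ref{thm:main}(b) needs normalizers, or whether the exponential size in Theorem~\ref{thm:build}(ii) is necessary. GATv2 may well be much more succinct than the dot-product networks that simulate it.

\section{Related Work}

\para{Additive versus dot-product attention}
\citet{luong} and \citet{britz} compared the two scores experimentally, and the latter found a small but consistent advantage for additive attention with tanh. The closest theoretical work is \citet[Appendices A and E]{brody}, described in the introduction. We know of no earlier separation between deep softmax networks built from the two mechanisms, in either direction.

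\para{Expressivity on graphs of all sizes}
\citet{rosenbluth23} compared sum, mean and max aggregation when one network must serve all graphs. \citet{rosenbluth24} did the same for self-attention and virtual nodes, and \citet{grohe} for messages that depend on their receiver. We take this uniform viewpoint from them. Our definition differs in leaving the node-wise maps unrestricted and bounding the size of the heads instead.

\para{Lower bounds for attention}
\citet{sanford} use communication complexity to bound layers of finite precision. \citet{amsel} bound the number of heads with low-rank linear projections in one layer; their bounds apply to additive and dot-product scores alike. \citet{hsu} and \citet{rajaraman} bound the number of heads that one layer needs for Boolean functions. \citet{opazo} separates softmax from nonnegative kernel attention in exact arithmetic, for one layer with an affine or polynomial readout, and treats several layers when messages come from a finite alphabet. That work also shows that a discontinuous decoder can recover a distribution of tokens from one real number, which explains why some assumption such as continuity is needed here.

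\para{Techniques}
Lemma~\ref{lem:linear} freezes adaptive linear measurements at one input, a standard device in information-based complexity \citep{traub}. The counting of products in Theorem~\ref{thm:relu} follows the methods of \citet{strassen} and \citet{shoup}. The valuation inequality, and the idea of adjoining logarithms in stages, come from the model theory of the exponential function \citep{wilkie,dmm,dries}.

\section{Conclusion}

Neither additive nor dot-product attention is stronger as such. At bounded size and on graphs of all sizes, additive attention is strictly weaker when its activation is piecewise affine, as in GATv2. It is strictly stronger when some piece of its activation is not an exponential polynomial, as in Bahdanau attention. No fixed number of extra heads or layers, and no amount of continuous computation at the nodes, closes either gap.

\appendix

\section{Proof for Theorem~\ref{thm:build}}\label{app:build}

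\para{From heads to networks}
It suffices to approximate the output of one head, and its normalizer if that is reported, by one layer, uniformly over all graphs with states in a given compact set. Indeed, on a compact set of states, the quantities in \eqref{eq:head} are built from means of bounded, uniformly continuous functions, and $Z_i$ is bounded away from zero. So the states after each layer lie in a compact set that is independent of the graph. On a compact neighborhood of its possible input states, each layer has a modulus of continuity, in the maximum norm over nodes, that is also independent of the graph. We can therefore choose sufficient accuracies from the last layer back to the first.

\subsection{Part (i)}

Choose $z_0$ inside a piece with $\sigma''(z_0)\ne0$. By Taylor's theorem, as $\delta\to0$,
\[
\frac{\sigma(z_0+\delta u+\delta k)+\sigma(z_0-\delta u-\delta k)-\sigma(z_0+\delta u-\delta k)-\sigma(z_0-\delta u+\delta k)}{4\delta^2\sigma''(z_0)}\longrightarrow uk
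\]
uniformly on compact sets. Use four such units for each coordinate of the dot product. \qed

\subsection{Part (iii)}

Let the pieces of $\sigma$ from left to right be the exponential polynomials $\sigma_1,\dots,\sigma_\ell$, extended to $\R$, with breakpoints $\xi_1<\dots<\xi_{\ell-1}$. Then
\[
\sigma(z)=\sigma_\ell(z)+\sum_{l<\ell}\big(\sigma_l(z)-\sigma_{l+1}(z)\big)\,\mathbf 1[z<\xi_l],
\]
and $\sigma_l-\sigma_{l+1}$ vanishes at $\xi_l$ by continuity. So an $\Add[\sigma]$ score of width $p$ can be written as
\[
e=E_0+\sum_{r=1}^nE_r\,\mathbf 1[z_r<0],\qquad n=(\ell-1)p.
\]
Here each $z_r$ is a query coordinate plus a key coordinate plus a constant, and $E_r$, for $r\ge1$, is a continuous function of $z_r$ that vanishes at $0$. The translates of an exponential polynomial span a finite-dimensional space. Hence each $E_r$, including $E_0$, is a dot product of $O(p)$ continuous features of the query and of the key.

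Expanding $\exp e=\exp(E_0)\prod_r\big(1+(\exp E_r-1)\mathbf 1[z_r<0]\big)$ gives
\[
\exp e=\sum_{I\subseteq[n]}F_I\chi_I,\qquad F_I=\exp(E_0)\prod_{r\in I}(\exp E_r-1),\qquad\chi_I=\prod_{r\in I}\mathbf 1[z_r<0].
\]
By compactness, the $F_I$ are bounded, and there is a function $\omega$ with $\omega(\eta)\to0$ as $\eta\to0$ such that
\begin{equation}\label{eq:omega}
|F_I|\le\omega(\eta)\qquad\text{whenever }|z_r|\le\eta\text{ for some }r\in I.
\end{equation}
For $L>0$ define the soft mask
\[
M_I=\exp\Big(-\sum_{r\in I}\exp(Lz_r)\Big)\in(0,1].
\]
Its logarithm is a dot product of dimension $|I|$. As $L\to\infty$, we have $M_I\to\chi_I$ uniformly on the set where $|z_r|\ge\eta$ for all $r\in I$. Together with \eqref{eq:omega}, this shows that $F_IM_I\to F_I\chi_I$ uniformly.

Fix a node, write $\mean[\cdot]$ for the mean over its neighbors $j$, and let $\vw=(1,V(\vh_j))$. The normalizer and the output of the head are obtained from $\mean[\exp(e)\vw]$ by reading off, and dividing by, its first coordinate, which is bounded away from zero. It thus suffices to approximate
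\begin{equation}\label{eq:goal}
\mean[F_IM_I\vw],\qquad I\subseteq[n],
\end{equation}
with an error that tends to zero uniformly as $L\to\infty$.

Now $F_IM_I$ is a signed sum of the functions $\exp\big(E_0+\sum_{r\in J}E_r+\log M_I\big)$ for $J\subseteq I$. Each exponent is a dot product. Give it a head with values $\vw$, and multiply the output of that head by its normalizer. The signed sum of these products is exactly \eqref{eq:goal}. This uses $3^n$ heads in total. \qed

\subsection{Part (ii)}

We must now approximate \eqref{eq:goal} without normalizers. Use one head for each $I\subseteq[n]$, with score $\log M_I$, and write
\[
Z_I=\mean[M_I],\qquad\langle f\rangle_I=\mean[M_If]/Z_I.
\]
If $f=\sum_t\phi_t(\vh_i)\phi'_t(\vh_j)$, the layer can compute $\langle f\rangle_I$: it places the $\phi'_t$ among the values, and applies the $\phi_t$ in its update. Since the pieces are affine, each $E_r$ is a function of the query plus a function of the key. So each coordinate of $F_I\vw$ is such a sum, with $2^{|I|}$ terms. The same holds, with one term, for $f_r=\exp(-Lz_r)$. A layer of size $2^{O(s)}$ therefore obtains all $\langle F_I\vw\rangle_I$ and all $\langle f_r\rangle_I$. It remains to estimate $Z_I$.

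Let $\psi(y)=y\exp(-1/y)$ for $y>0$. We have $\psi(y)\le y$, and $\psi$ is convex because $\psi''(y)=y^{-3}\exp(-1/y)$. For nonempty $I$, put $r=\max I$ and $J=I\setminus\{r\}$. Then $M_If_r=M_J\psi(f_r)$, and so
\[
Z_I=Z_J\,\frac{\langle\psi(f_r)\rangle_J}{\langle f_r\rangle_I}.
\]
Define the estimates
\[
\widehat Z_\emptyset=1,\qquad\widehat Z_I=\widehat Z_J\,\frac{\psi(\langle f_r\rangle_J)}{\langle f_r\rangle_I}.
\]
For fixed $L$, the numbers $\langle f_r\rangle_I$ lie in a compact subset of $(0,\infty)$, so a continuous update can compute these estimates. Let $\theta_I=\widehat Z_I/Z_I$. Jensen's inequality and $\psi(y)\le y$ give
\begin{equation}\label{eq:theta}
\exp\big(-1/\langle f_r\rangle_J\big)\ \le\ \frac{\theta_I}{\theta_J}=\frac{\psi(\langle f_r\rangle_J)}{\langle\psi(f_r)\rangle_J}\ \le\ 1.
\end{equation}
In particular, $0<\theta_I\le1$. Our approximation of \eqref{eq:goal} is
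\[
\widehat Z_I\langle F_I\vw\rangle_I=\theta_I\mean[F_IM_I\vw].
\]
Fix $I$ and $\eta>0$, and call a neighbor \emph{deep} if $z_r\le-\eta$ for all $r\in I$. There are two cases.

Suppose that at least an $\eta$ fraction of the neighbors is deep. For $J\subseteq I$ and $r\in I$, a deep neighbor has $M_J\ge\exp(-n)$ and $f_r\ge\exp(L\eta)$. As $Z_J\le1$, we get $\langle f_r\rangle_J\ge\eta\exp(L\eta-n)$. Iterating \eqref{eq:theta} yields
\[
1-\theta_I\le n\,\eta^{-1}\exp(n-L\eta).
\]
The error is at most a constant times this quantity.

Suppose instead that less than an $\eta$ fraction is deep. Every other neighbor has, for some $r\in I$, either $|z_r|\le\eta$ or $z_r\ge\eta$. By \eqref{eq:omega},
\[
\big\|\mean[F_IM_I\vw]\big\|\le C\big(\eta+\omega(\eta)+\exp(-\exp(L\eta))\big),
\]
where $C$ depends on neither $L$, $\eta$ nor the graph. Since $0<\theta_I\le1$, the error obeys the same bound.

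Choosing first $\eta$ small and then $L$ large makes the error as small as we wish in both cases. \qed

\section{Proofs for Theorems~\ref{thm:dot} and~\ref{thm:softplus}}\label{app:dot}

\subsection{Orders of Magnitude}

Let $\Rs$ be the ultrapower of $\R$ along a nonprincipal ultrafilter on $\mathbb N$. Its elements are classes of real sequences. Real functions, including $\exp$ and $\log$, act on them term by term, and identities and inequalities that hold for every term hold in $\Rs$. An element is \emph{finite} if its absolute value is bounded by a real number. The finite elements form a ring $\Fin$, and the standard part $\st:\Fin\to\R$ is a ring homomorphism.

Let $\R_{\mathrm{an}}$ be the ordered real field together with, for every $n$, the restrictions to $[-1,1]^n$ of all functions that are analytic near this cube. We view $\Rs$ as an elementary extension of $\R_{\mathrm{an}}$. For $X\subseteq\Rs$, let $\cl(X)$ be its definable closure in this structure, and call $M$ \emph{closed} if $M=\cl(M)$. The closed sets are the elementary substructures; in particular, they are real closed fields containing $\R$. A closed set $M$ need not be closed under $\exp$ or $\log$. However, the restrictions of these functions to compact real intervals are definable, so for $z\in M$:
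\begin{equation}\label{eq:restricted}
z\in\Fin\ \Longrightarrow\ \exp z\in M,\qquad\qquad z>0\text{ and }\log z\in\Fin\ \Longrightarrow\ \log z\in M.
\end{equation}
The orders of magnitude that occur in $M$ form the $\Q$-vector space
\[
\Gamma(M)=\{\log|z|+\Fin: z\in M,\ z\ne0\}\subseteq\Rs/\Fin.
\]
This is the value group of $M$ for the valuation ring $M\cap\Fin$. We use one published theorem, which goes back to \citet{wilkie}; see \citet[Section~3]{dmm} for $\R_{\mathrm{an}}$ and \citet{dries} for the general form.

\begin{fact}
If $M\subseteq\Rs$ is closed and $\theta_1,\dots,\theta_D\in\Rs$, then
\[
\dim_\Q\ \Gamma\big(\cl(M\cup\{\theta_1,\dots,\theta_D\})\big)\big/\Gamma(M)\ \le\ D.
\]
\end{fact}

Call a closed set \emph{log-closed} if it contains the logarithms of its positive elements. For example, $\R$ is log-closed. Given a log-closed $B$ and a tuple $\theta$ of $D$ elements of $\Rs$, define the \emph{tower} of $\theta$ over $B$ by
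\[
M_0=\cl(B\cup\theta),\qquad M_{t+1}=\cl\big(M_t\cup\{\log z:z\in M_t,\ z>0\}\big).
\]

\begin{lemma}\label{lem:growth}
The dimension $d_t=\dim_\Q\Gamma(M_t)/\Gamma(B)$ is at most $(t+1)D$.
\end{lemma}

\begin{proof}
The valuation inequality gives $d_0\le D$. Inductively, extending the previous choice at each step, choose positive $z_1,\dots,z_{d_t}\in M_t$ whose logarithms give a basis of $\Gamma(M_t)/\Gamma(B)$. Every positive $z\in M_t$ can be written as $z=z_0\,w\prod_iz_i^{\rho_i}$, with positive $z_0\in B$, rational $\rho_i$, and positive $w\in M_t$ whose logarithm is finite. Here $\log z_0\in B$, and $\log w\in M_t$ by \eqref{eq:restricted}. So $M_{t+1}$ is generated over $M_t$ by the $\log z_i$. Since the bases are nested, induction gives
\[
M_{t+1}=\cl\big(B\cup\theta\cup\{\log z_1,\dots,\log z_{d_t}\}\big).
\]
The valuation inequality over $B$ now gives $d_{t+1}\le D+d_t$.
\end{proof}

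\begin{lemma}\label{lem:cancel}
Let $c_h,A_h\in M_0$ for $0\le h\le H$, and suppose that $G=\sum_{h=0}^Hc_h\exp A_h$ is nonzero. Then $\log|G|-A_h+\Fin\in\Gamma(M_H)$ for some $h$.
\end{lemma}

\begin{proof}
We merge terms one pair at a time, always discarding zero terms. After $t$ merges, $G$ is a sum of terms $c_h\exp A_h$ over a subset of the indices, with new nonzero coefficients $c_h\in M_t$. Suppose that for two remaining indices $h\ne h'$ the element
\[
\delta=A_{h'}-A_h+\log|c_{h'}/c_h|\in M_{t+1}
\]
is finite. Then $\exp\delta\in M_{t+1}$ by \eqref{eq:restricted}. We replace the two terms by their sum, which is $c_h(1\pm\exp\delta)\exp A_h$.

After at most $H$ merges no such pair remains, and some term remains because $G\ne0$. Let $c_h\exp A_h$ be the term of largest absolute value. The ratio of any other term to it is infinitesimal. Hence $\log|G|-A_h-\log|c_h|\in\Fin$, and $c_h\in M_H$.
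\end{proof}

\subsection{The Scores that a Network Can Imitate}

Let the mechanism be $\DP$ or $\Add[\tanh]$. Suppose that networks of size at most $s$ have advantage $\gamma$ on $\lookup(\lambda_\nu S)$, where $\lambda_\nu\to\infty$. Passing to a subsequence, we may assume that $H$ and all $p_h,m_h$ are independent of $\nu$. Fix $x_1,\dots,x_N\in[0,1]$ and apply Lemma~\ref{lem:linear} to each network. The resulting sequences define elements of $\Rs$, among them an infinite $\lambda$. For each real $q\in[0,1]$ we obtain a sign $b\in\{\pm1\}$ and
\begin{equation}\label{eq:star}
G_j=\sum_{h=0}^Hc_{h,j}\exp A_{h,j}>0,\qquad\log G_j-\lambda S(q,x_j)\in\Fin\qquad(j\in[N]).
\end{equation}
Here $c_{0,j}=\beta_0$ and $A_{0,j}=0$, while for $h\ge1$,
\[
c_{h,j}=\langle\vbeta_h,(1,\vv_h(j,b))\rangle,\qquad A_{h,j}=e_h(\vu_h,\vk_h(j,b)).
\]

We collect the parameters into a finite tuple $\kappa$ that is independent of $q$, and a tuple $\theta(q)$ of length at most $2s$.
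\begin{itemize}
\item For $\DP$, the tuple $\kappa$ lists the coordinates of all $\vk_h(j,\pm1)$ and $\vv_h(j,\pm1)$. The tuple $\theta(q)$ lists $\beta_0$ and the coordinates of all $\vu_h$ and $\vbeta_h$.
\item For $\Add[\tanh]$, replace each query coordinate $u$ by $\exp(2u)$ and each key coordinate $k$ by $\exp(2k)$, and add the weights $a_{h,r}$ to $\kappa$. Note that
\[
\tanh(u+k)=\frac{\exp(2u)\exp(2k)-1}{\exp(2u)\exp(2k)+1}.
\]
\end{itemize}
In both cases, $c_{h,j}$ and $A_{h,j}$ are rational functions of $\theta(q)$ over the field $\Q(\kappa)$, and these functions depend only on $b,h,j$. Their denominators do not vanish at $\theta(q)$. For $\DP$, the function $A_{h,j}$ is linear in $\vu_h$.

\begin{lemma}\label{lem:structure}
Let $R=s^2+2s$. There are an uncountable set $X\subseteq[0,1]$ on which $b$ is constant, indices $h(j)\in\{0,\dots,H\}$, elements $\zeta_j\in\Rs$ and rationals $\rho_{j,t}$ with the following property. For every $q\in X$ there are $y_1(q),\dots,y_R(q)\in\Rs$ such that, for all $j\in[N]$, the element
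\begin{equation}\label{eq:w}
w_j(q)=\frac1\lambda\Big(A_{h(j),j}(\theta(q))+\zeta_j+\sum_{t=1}^R\rho_{j,t}\,y_t(q)\Big)
\end{equation}
is finite and has standard part $S(q,x_j)$.
\end{lemma}

\begin{proof}
Let $B$ be the union of the tower of $\kappa$ over $\R$. It is log-closed. By Lemma~\ref{lem:growth}, $\Gamma(B)$ is a countable union of finite-dimensional $\Q$-vector spaces, and so is countable. Fix a countable set $C\subseteq\Rs$ of representatives for it.

For a query $q$, let $(M_t)$ be the tower of $\theta(q)$ over $B$. All $c_{h,j}$ and $A_{h,j}$ lie in $M_0$. By Lemma~\ref{lem:growth},
\[
\dim_\Q\Gamma(M_H)/\Gamma(B)\le2s(H+1)\le R.
\]
Choose $y_1(q),\dots,y_R(q)\in\Rs$ whose classes span this quotient. By \eqref{eq:star} and Lemma~\ref{lem:cancel}, for each $j$ there are $h(j)$, $\zeta_j\in C$ and $\rho_{j,t}\in\Q$ with
\[
\lambda S(q,x_j)-A_{h(j),j}-\zeta_j-\sum_t\rho_{j,t}\,y_t(q)\in\Fin.
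\]
After division by $\lambda$, this element is infinitesimal. The data $\big(b,(h(j)),(\zeta_j),(\rho_{j,t})\big)$ depend on $q$, but they range over a countable set. They are therefore constant on an uncountable set $X$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dot}}

Take $N=(s+2)^2$ and any $x_1,\dots,x_N\in[0,1]$. By \eqref{eq:w}, the vector $(w_j(q))_{j\in[N]}$ is one fixed affine function of the coordinates of the $\vu_h$, of which there are at most $s$, and of the $R$ numbers $y_t(q)$. So these vectors, for $q\in X$, lie in an $\Rs$-linear subspace of dimension at most $s+R+1<N$.

For any $q_1,\dots,q_N\in X$ we thus have $\det(w_j(q_i))=0$. Taking standard parts gives $\det(S(q_i,x_j))=0$. Hence the real vectors $(S(q,x_j))_{j\in[N]}$, for $q\in X$, do not span $\R^N$. Some nontrivial real linear combination of the functions $S(\cdot,x_j)$ therefore vanishes on $X$. As $X$ is infinite, it vanishes on all of $[0,1]$ by analyticity. Any $N$ of the functions $S(\cdot,x)$ are thus linearly dependent, and $\rank S<N$. \qed

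\subsection{Proof of Theorem~\ref{thm:softplus}}

We have $\tanh z=2\,\softplus'(2z)-1$. A difference quotient approximates the derivative uniformly with two units, and a unit with input $0$ supplies the constant. By the first paragraph of Appendix~\ref{app:build}, $\Add[\tanh]\preceq\Add[\softplus]$.

Suppose that the reverse simulation also holds. Then Lemma~\ref{lem:structure} applies to $\Add[\tanh]$ and $S(q,x)=\softplus(q+x)$, for some $s$. Take $N>2s+R$ and distinct $x_1,\dots,x_N$. The expressions \eqref{eq:w} are $N$ rational functions over $\Rs$ in at most $2s+R$ variables, so they are algebraically dependent. Let $P$ be a nonzero polynomial over $\Rs$ that annihilates them, scaled so that its largest coefficient has absolute value $1$. The standard parts of its coefficients define a nonzero real polynomial $\bar P$, and
\[
\bar P\big(S(q,x_1),\dots,S(q,x_N)\big)=0
\]
for all $q\in X$. By analyticity this holds for all real $q$. With $z=\exp q$ and $c_j=\exp x_j$, it reads
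\[
\bar P\big(\log(1+c_1z),\dots,\log(1+c_Nz)\big)=0\qquad(z>0).
\]
The identity persists under analytic continuation in $\mathbb C\setminus\{-1/c_1,\dots,-1/c_N\}$. A loop around $-1/c_j$ alone adds $2\pi\mathrm i$ to the $j$th logarithm and leaves the others unchanged. So $\bar P$ vanishes on a translate of $(2\pi\mathrm i\,\mathbb Z)^N$. This forces $\bar P=0$, a contradiction. \qed

\section{The Construction for Theorem~\ref{thm:relu}}\label{app:upper}

We multiply digit by digit, as in \citet{liang}, with a modification that makes the digits continuous. For $q,t\in[0,1]$, put
\[
\varphi(q,t)=\tfrac12\big(\mathrm{ReLU}(q)-\mathrm{ReLU}(q-t)+\mathrm{ReLU}(q+t-1)\big).
\]
Then $0\le\varphi(q,t)\le q$, $\varphi(q,0)=0$, $\varphi(q,1)=q$, and $\varphi(q,t)+\varphi(q,1-t)=q$.

Fix $n\ge1$. At the grid points $x=i2^{-n}$, $0\le i<2^n$, let $d_r(x)$ be the $r$th binary digit of $x$. Interpolate linearly between consecutive grid points, and keep $d_r$ constant on $[1-2^{-n},1]$. Define
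\[
\widetilde S(q,x)=\sum_{r=1}^n2^{-r}\varphi\big(q,d_r(x)\big).
\]
Between consecutive grid points $x^-<x^+$, one digit equals some $t\in[0,1]$, all later digits equal $1-t$, and the earlier digits are those of $x^+$. The identities for $\varphi$ give
\[
\widetilde S(q,x)=qx^+-2^{-n}\varphi(q,1-t)\in[qx^-,qx^+].
\]
On the last interval, $\widetilde S(q,x)=q(1-2^{-n})$. So $|\widetilde S(q,x)-qx|\le2^{-n}$ everywhere.

If $\sigma$ is $\LR$ with slope $\alpha\in(0,1)$, then $\mathrm{ReLU}(z)=(\sigma(z)+\alpha\sigma(-z))/(1-\alpha^2)$. Thus $\lambda\widetilde S$ is an $\Add[\LR]$ score of width $6n$. Changing all scores by at most $\delta$ changes a softmax average of values in $[-1,1]$ by at most $\delta$, because the derivative along the change is the covariance of the values with that change. Taking $n\ge\log_2(\lambda/\varepsilon)$ completes the proof. \qed

\end{document}
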